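\documentclass[english]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\cE{\mathcal{E}}
\newcommand\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\mcov}{MCov}

\title{Stretched Brownian Motion: Bass martingales on Wiener space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\R^d$ the Stretched Brownian Motion from $\mu$ to $\nu$ is a Bass martingale exactly when $(\mu,\nu)$ is irreducible, and dual optimising sequences then converge in $\nu$-measure modulo affine functions. We prove both statements on Wiener space. The second marginal may be singular. The first may be any Cameron--Martin perturbation of a Gaussian sequence with bounded variances, and the result fails for every unbounded sequence of variances. We also give a criterion for irreducibility in terms of the marginals. The pointwise convergence of convex functions on which the finite-dimensional theory rests is not available here, and its role is taken by reverse hypercontractivity.
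\end{abstract}

\section{Introduction}

The prices of vanilla options prescribe the laws of the underlying assets at the traded maturities. Between two consecutive maturities, say $0$ and $1$, a calibrated model is thus a martingale with given initial and terminal laws $\mu$ and $\nu$. The Bass local volatility model \cite{CoHe21} selects the martingale which is closest to Brownian motion. This is the Stretched Brownian Motion (SBM), which solves the Martingale Benamou--Brenier problem of \cite{BBHK20,HuTr19}.

For marginals on $\R^d$ the central result is the martingale analogue of Brenier's theorem, due to Backhoff, Beiglb\"ock, Schachermayer and Tschiderer \cite{BBST23}: the SBM is a Bass martingale if and only if $(\mu,\nu)$ is irreducible. Reducible pairs are treated in \cite{ScTs24}, and \cite{BHP26} shows that a Bass martingale need not be optimal. The Bass potential is obtained from the pointwise limit of a dual optimising sequence on the relative interior of the convex hull of the support of $\nu$. Schachermayer and Siorpaes \cite{ScSi25} dealt with the mass which $\nu$ may put on the boundary, and proved convergence in $\nu$-measure.

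Here we consider infinitely many assets, as in a large market or a term structure. Feyel and \"Ust\"unel \cite{FeUs04} extended Brenier's theorem to Wiener space, and we do the same for its martingale analogue. Pointwise convergence in the interior now fails, and the statement which survives is that of \cite{ScSi25}. There is also a new obstruction. The laws of the terminal value given different starting points are typically mutually singular, and yet their Brenier potentials have to be glued into a single function.

\medskip
We work on $\R^\infty$ with the measures $\gamma_t:=N(0,t)^{\otimes\mathbb N}$, $\gamma:=\gamma_1$, and with $H:=\ell^2$, whose norm is $|\cdot|$. This is Wiener space written in coordinates. We denote by $x^d\in\R^d\subset H$ the first $d$ coordinates of $x$, and set $\tau_dx:=x-x^d$. We write $\ip kx:=\sum_ik_ix_i$ whenever the series converges. A function is \emph{cylindrical} if it depends on finitely many coordinates; affine functions are understood to be cylindrical. Convergence in $L^0$ means convergence in measure.

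Two classical facts will be used freely \cite{Bo98}. Under a product of Gaussians whose variances are bounded away from $0$, shifts by elements of $H$ preserve null sets (Cameron--Martin). Moreover, a function which is a.s.\ invariant under each finitely supported shift is a.s.\ constant (zero--one law).

Let $\mu,\nu$ be probabilities on $\R^\infty$ with square integrable coordinates, and let $W$ be a sequence of independent Brownian motions started at $0$. The Martingale Benamou--Brenier problem is to minimise the \emph{energy}:
\begin{equation}\label{eq:MBB}
\cE:=\inf_{\substack{M_0\sim\mu,\ M_1\sim\nu,\\ M_t=M_0+\int_0^t\sigma_s\,dW_s}}\E\int_0^1|\sigma_t-\mathrm{Id}|_{\mathrm{HS}}^2\,dt .
\end{equation}
We call $(X,\Gamma,Y)$ an \emph{admissible triple} if $X\sim\mu$, $Y\sim\nu$, $\Gamma\sim\gamma$ is independent of $X$, $\E[Y|X]=X$, and its energy $\E|Y-X-\Gamma|^2$ is finite. If $M$ has finite energy then $(M_0,W_1,M_1)$ is admissible, with the same energy. By martingale representation, every admissible triple in which $Y$ is a function of $(X,\Gamma)$ arises in this way.

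The pair $(\mu,\nu)$ is \emph{irreducible} if, whenever $\mu(A)>0$ and $\nu(C)>0$, some admissible triple satisfies $\P(X\in A,Y\in C)>0$. In $\R^d$ every martingale transport has finite energy, so this is the definition of \cite{BBST23}. We call $\nu$ \emph{non-degenerate} if there is no $k\in H\setminus\{0\}$ such that $\ip k\cdot$ is $\nu$ a.s.\ constant.

A Borel function $w:\R^\infty\to(-\infty,\infty]$ is \emph{$1$-convex} if $\R^d\ni h\mapsto w(z+h)+|h|^2/2$ is convex for all $z$ and $d$; its sequence of partial derivatives is $\nabla w$. We call $M$ a \emph{Bass martingale} if there are a $1$-convex $w$ and a process $B=B_0+W$, with $B_0$ independent of $W$, such that
\[
M_t=\E[B_1+\nabla w(B_1)\,|\,B_t],\quad t\in[0,1],\qquad M_0-B_0\in H,\quad M_1-B_1\in H\quad\text{a.s.}
\]
In $\R^d$ this is the usual notion, with convex potential $w+|\cdot|^2/2$.

We say that $\mu$ is \emph{of Gaussian type} if one can couple $X\sim\mu$ with a sequence $G$ of independent variables $G_i\sim N(0,s_i)$, where $s_i\geq0$ and $\sup_is_i<\infty$, so that $X-G\in H$ a.s. This holds for the law at any time of a martingale of finite energy started at $0$, and so at every maturity of such a model. It also holds if $\mu(H)=1$, or if $\mu\ll\gamma_s$. For the latter, write $\mu$ as a countable mixture of laws with bounded density and use Talagrand's inequality \cite{Ta96}: for a probability density $p$, the Knothe--Rosenblatt coupling of $\Gamma\sim\gamma$ and $\tilde\Gamma\sim p\gamma$ satisfies
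\begin{equation}\label{eq:Tal}
\E|\tilde\Gamma-\Gamma|^2\le2\int p\log p\,d\gamma .
\end{equation}

Let us recall what we need from the finite-dimensional theory. If $(\mu,\nu)$ is irreducible and $\nu$ is non-degenerate, the same holds for the projections $(\mu^d,\nu^d)$ on $\R^d$. Let $\cE_d$ be their minimal energy, and put
\[
P_d:=\frac12\Big(\int|y|^2d\nu^d-\int|x|^2d\mu^d+d-\cE_d\Big),\qquad
\varphi^\psi(x):=\inf_p\Big(\int\psi\,dp-\mcov(p,\gamma^d)\Big).
\]
Here $p$ ranges over the square integrable laws with barycentre $x$, and $\mcov$ is the maximal covariance. We use \cite[Theorems 1.3 and 1.4]{BBST23} in the corrected form of \cite[Section 1 and Proposition 2.1]{BHP26}. First, $P_d$ is the infimum of $\int\psi\,d\nu^d-\int\varphi^\psi d\mu^d$ over real-valued convex $\psi\in L^1(\nu^d)$. Second, there are a lower semicontinuous convex $\psi_d$, with finite conjugate $v_d$, and a Borel map $b_d:\R^d\to\R^d$ with the following properties. The triple $(X^d,\Gamma^d,\nabla v_d(X^d+b_d(X^d)+\Gamma^d))$ is admissible for $(\mu^d,\nu^d)$ and has energy $\cE_d$, and
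\begin{gather}
\varphi^{\psi_d}(x)=\ip x{x+b_d(x)}-\int v_d(x+b_d(x)+z)\,\gamma^d(dz)\quad\text{for $\mu^d$ a.e.\ }x,\label{eq:fd1}\\
\int\Big(\int\psi_d\,d\pi_x-\varphi^{\psi_d}(x)\Big)\mu^d(dx)\le P_d\label{eq:fd2}
\end{gather}
for every martingale transport $\pi$ from $\mu^d$ to $\nu^d$. We regard $b_d$, $w_d:=v_d-|\cdot|^2/2$ and $f_d:=\psi_d-|\cdot|^2/2$ as cylindrical functions. One may \emph{normalise} $v_d$, i.e.\ replace it by $v_d(\cdot+c)+c'$. This subtracts $c$ from $b_d$ and adds an affine function to $f_d$.

The dual of \eqref{eq:MBB} is the maximisation, over real-valued cylindrical $1$-convex $g\in L^1(\nu)$, of
\[
J(g):=\int g^c\,d\mu-\int g\,d\nu,\qquad g^c(x):=\inf\E\big[g(x+\Gamma+V)+\tfrac12|V|^2\big].
\]
The infimum is over pairs $(\Gamma,V)$ with $\Gamma\sim\gamma$ and $V$ centred and square integrable in $H$. If $g=\psi-|\cdot|^2/2$ on $\R^d$ then $g^c=\varphi^\psi-|\cdot|^2/2+d/2$, so the supremum of $J$ over such $g$ is $\cE_d/2$. We call $(g_n)_n$ \emph{dual optimising} if $J(g_n)\to\sup J$.

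\begin{theorem}\label{thm:main}
Let $\mu$ be of Gaussian type and $\nu$ be non-degenerate. The following are equivalent:
\begin{enumerate}
\item[(a)] $(\mu,\nu)$ is irreducible;
\item[(b)] $\cE<\infty$, the solution $M$ of \eqref{eq:MBB} is unique in law, and $M$ is a Bass martingale;
\item[(c)] there is a Bass martingale of finite energy from $\mu$ to $\nu$.
\end{enumerate}
In this case $M$ is Markov, and one can normalise $(v_d)_d$ so that
\[
b_d\to b\ \text{ in }L^0(\mu;H),\qquad w_d\to w\ \text{ in }L^0(\Law(B_1)),\qquad f_d\to f\ \text{ in }L^0(\nu),
\]
where $B_0=M_0+b(M_0)$ and $w$ give the Bass representation of $M$. The limits satisfy
\begin{equation}\label{eq:conj}
f(y)+w(z)+\tfrac12|y-z|^2\ge0\qquad\text{whenever }y-z\in H,
\end{equation}
with equality a.s.\ at $(M_1,B_1)$. Moreover $\sup J=\cE/2$, and for every dual optimising sequence $(g_n)_n$ there are affine functions $\ell_n$ such that $g_n-\ell_n\to f$ in $L^0(\nu)$.
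\end{theorem}

To see why convergence in measure is the right notion, let $\mu=\gamma$ and let $\sigma$ be constant and diagonal, with entries $\sigma_i=i/(i+1)$. Then $f_d(y)=\sum_{i\le d}(y_i^2-1-\sigma_i^2)/2i$ converges $\nu$ a.s. However $f_d(y)+f_d(-y)-2f_d(0)\to\infty$ for $\nu$ a.e.\ $y$. So no affine normalisation converges both in $L^0(\nu)$ and at the barycentre of $\nu$.

The second theorem gives a criterion which involves only the prices of convex claims, and shows that the bound on the variances is sharp.

\begin{theorem}\label{thm:second}
\begin{enumerate}
\item Let $s>0$, and let $d\mu/d\gamma_s$ and $d\nu/d\gamma_{s+1}$ be bounded and bounded away from $0$. Assume that, for some $\epsilon>0$ and all cylindrical convex Lipschitz $\chi$,
\begin{equation}\label{eq:spread}
\int\chi\,d(\nu-\mu)\ge\epsilon\int\chi\,d(\gamma_{s+1}-\gamma_s).
\end{equation}
Then $(\mu,\nu)$ is irreducible. In particular $\cE<\infty$ and the SBM is a Bass martingale.
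\item Let $\mu=\bigotimes_iN(0,s_i)$ with $\sup_is_i=\infty$. Then there is a non-degenerate Gaussian $\nu$ such that $(\mu,\nu)$ is irreducible, but the unique solution of \eqref{eq:MBB} is not a Bass martingale.
\end{enumerate}
\end{theorem}

We do not treat reducible pairs. We also leave open whether irreducibility may be tested with martingale transports of infinite energy.

\section{Proof of Theorem \ref{thm:main}}

We begin with five lemmas, which are proved in Section \ref{se:lemmas}. The first identifies the SBM as the limit of the finite-dimensional ones. Put
\[
U_d(x,z):=b_d(x)+\nabla w_d(x+b_d(x)+z)\in\R^d,
\]
and for an admissible triple define the Fenchel gap
\begin{equation}\label{eq:gap}
\Delta_d:=f_d(Y)+w_d(X+b_d(X)+\Gamma)+\tfrac12\big|Y^d-X^d-b_d(X)-\Gamma^d\big|^2\ge0 .
\end{equation}
It says that $X^d+b_d(X)+\Gamma^d$ is a $\Delta_d$-subgradient of $\psi_d$ at $Y^d$.

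\begin{lemma}\label{le:approx}
Let $(\mu,\nu)$ be irreducible and $\nu$ be non-degenerate. Every admissible triple satisfies $2\E\Delta_d\le\E|Y-X-\Gamma|^2-\cE_d$. Moreover $\cE_d\to\cE$, the sequence $(U_d)_d$ converges in $L^2(\mu\otimes\gamma;H)$ to some $U$, and the unique solution of \eqref{eq:MBB} is
\[
M_t=X+W_t+\E[U(X,W_1)\,|\,X,W_t].
\]
\end{lemma}

From now on $\mu$ is of Gaussian type. We realise $X\sim\mu$ as a function of $(G_0,G)$, where the standard normal $G_0$, the sequence $G$ and the process $W$ are independent and $\xi:=X-G\in H$. On an extension of this space, any admissible triple can be realised with this $X$ and with $\Gamma=W_1$. Fix $t\in(0,1)$ and put
\[
Z_t:=G+W_t,\qquad Z:=G+W_1,\qquad\zeta:=W_1-W_t .
\]
Let $(G_0',G',W_t')$ be a copy of $(G_0,G,W_t)$ which is conditionally independent of it given $Z_t$, with $\zeta$ independent of both. Primes denote objects built from this copy. Thus $X$ and $X'$ are two starting points which lead to the same $Z_t$ and the same $Z$. We write $X''$ for an independent copy of $X$.

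The pair $(X,X')$ typically has a law singular to $\mu\otimes\mu$. The next lemma allows us to pass to $(X,X'')$ all the same. Its first item is Borell's reverse hypercontractivity.

\begin{lemma}\label{le:mix}
There is $q\in[1,\infty)$ such that the following hold, for Borel sets $A,C,A_n,C_n,K_n$ and Borel maps $u_n:\R^\infty\to H$.
\begin{enumerate}
\item $\P(X\in A,V\in C)\ge(\P(X\in A)\P(V\in C))^q$, both for $V=X'$ and for $V=Z$.
\item If $\one_{A_n}(X)\to\alpha$ and $\one_{C_n}(Z)\to\alpha'$ weakly in $L^2$, then for every event $E$
\[
\liminf_n\P(E,\,X\in A_n,\,Z\in C_n)\ge\E[\one_E(\alpha\alpha')^q].
\]
\item If $\one_{K_n}(X)\one_{K_n}(X')|u_n(X)-u_n(X')|\to0$ in probability, the same holds with $X''$ in place of $X'$.
\item If $u_n(X)-u_n(X')$ converges in probability, there are $c_n\in H$ such that $u_n-c_n$ converges in $L^0(\mu;H)$. If the first limit is $0$, the second can be taken to be $0$.
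\end{enumerate}
\end{lemma}

Irreducibility concerns fixed sets, whereas we will meet sets which move with the dimension. It enters through the following uniform version.

\begin{lemma}\label{le:unif}
Let $(\mu,\nu)$ be irreducible and $\liminf_n\mu(A_n)>0$. Let $F_n:\R^\infty\to[0,1]$ be Borel, with $|F_n(y+h)-F_n(y)|\le|h|$ for $h\in H$. If $F_n(Y)\one_{A_n}(X)\to0$ in probability for every admissible triple, then $F_n\to0$ in $L^0(\nu)$.
\end{lemma}

In the setting of Lemma \ref{le:approx} put $S_d(z):=U_d(X,W_t+z)$ and $S(z):=U(X,W_t+z)$, and define random maps of $H$ into itself by
\[
\Phi_d(h):=\xi+h+\int S_d(z+h)\,\gamma_{1-t}(dz),\qquad\Phi(h):=\xi+h+\int S(z+h)\,\gamma_{1-t}(dz).
\]
Notice that $M_t=Z_t+\Phi(0)$. With $\beta_d:=\xi+b_d(X)$, the definition of $U_d$ gives
\[
\Phi_d(h)=\Theta_d(\beta_d+h),\qquad\text{where}\quad\Theta_d(h):=h+\int\nabla w_d(Z_t+h+z)\,\gamma_{1-t}(dz).
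\]
The map $\Theta_d$ is monotone and depends only on $Z_t$. Hence $\Phi_d$ is monotone, and
\begin{equation}\label{eq:translate}
\Phi_d'=\Phi_d(D_d+\cdot),\qquad D_d:=\beta_d'-\beta_d=b_d(X')-b_d(X)+\xi'-\xi .
\end{equation}

\begin{lemma}\label{le:Phi}
For each $R$ we have $\sup_{|h|\le R}|\Phi_d(h)-\Phi(h)|\to0$ in probability. Almost surely, $\Phi-\mathrm{id}$ maps weakly convergent sequences to norm convergent ones, and the following are equivalent for every $k\in H$:
\begin{enumerate}
\item[(i)] $\ip k{\Phi(h+k)-\Phi(h)}=0$ for some $h\in H$;
\item[(ii)] $\ip k{\Phi(\cdot)}$ is constant on $H$;
\item[(iii)] $z\mapsto\ip k{z+S(z)}$ is $\gamma_{1-t}$ a.s.\ constant.
\end{enumerate}
\end{lemma}

The last lemma says that a function which is nearly affine when seen from each starting point is nearly affine.

\begin{lemma}\label{le:affine}
Let $T:\R^\infty\to\R^\infty$ be Borel with $T(Z)-Z\in H$ a.s. Assume that, almost surely, the law of $T(Z_t+\cdot)-Z_t$ under $\gamma_{1-t}$ is non-degenerate. Let $r_n,a_n$ be real Borel functions and $k_n$ be Borel maps into the finitely supported sequences. If
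\[
r_n(T(Z))-a_n(X)-\ip{k_n(X)}{T(Z)}\to0
\]
in probability, then $(r_n-\ell_n)(T(Z))\to0$ in probability for some affine functions $\ell_n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (b) implies (c). Assume (c), and draw $(G_0,G)$ from its conditional law given $X=M_0$, independently of everything else. Then $B_0-G$ belongs to $H$, and $(G_0,G,B_0)$ is independent of $W$. By the Cameron--Martin theorem,
\begin{equation}\label{eq:equiv}
\Law(X,B_1)\ \text{ and }\ \Law(X,Z)\ \text{ are equivalent.}
\end{equation}
As $M_1$ is a function of $B_1$, Lemma \ref{le:mix}(1) shows that $\P(M_0\in A,M_1\in C)>0$ whenever $\mu(A)\nu(C)>0$. So (a) holds. In the rest of the proof we assume (a), and $M$ is as in Lemma \ref{le:approx}. That lemma also gives $\sup J=\cE/2$.

\medskip
\emph{Step 1. If $b_d(X)-b_d(X'')$ is unbounded in probability, a rescaling of $b_d$ has a non-constant limit in law.} Under this assumption there are $\delta_0\in(0,1/2)$ and, along a subsequence, $\lambda_d\to\infty$ with
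\begin{equation}\label{eq:scale}
\E\big[1\wedge|b_d(X)-b_d(X'')|/\lambda_d\big]=\delta_0 .
\end{equation}
By Fubini's theorem there is a set $K_d$ with $\mu(K_d)\ge1/2$ on which $b_d$ stays in a ball of radius $\lambda_d$. Let $c_d$ be the mean of $b_d$ on $K_d$, and put $p_d:=(b_d-c_d)/\lambda_d$. On $K_d$ the map $p_d$ is centred and bounded by $2$. Let $\varrho(p):=p/(1+|p|)$, which is a $1$-Lipschitz homeomorphism of $H$ onto its open unit ball. We claim that the laws of $\varrho(p_d(X))$ are tight in $H$.

Take any $n_d\to\infty$ and write $\tau=\tau_{n_d}$. Fix $R>0$, and put $h:=R\,\tau D_d/|\tau D_d|$, with $h:=0$ if $\tau D_d=0$. By monotonicity and \eqref{eq:translate},
\[
0\le\ip{\Phi_d'(0)-\Phi_d(h)}{D_d-h}=\ip{L_d-h}{D_d-h},\qquad L_d:=\Phi_d'(0)-\Phi_d(h)+h .
\]
Hence
\[
|\tau D_d|\le R+|L_d|+|L_d|\,|D_d|/R .
\]
The first $n_d$ coordinates of $h$ vanish, so $\Phi_{n_d}(h)-h=\Phi_{n_d}(0)$. Lemma \ref{le:Phi} then gives $L_d\to\Phi'(0)-\Phi(0)$ in probability, and this limit does not depend on $R$. Therefore $|\tau D_d|/(\lambda_d+|D_d|)\to0$ in probability, that is
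\begin{equation}\label{eq:tail}
\frac{|\tau p_d(X)-\tau p_d(X')|}{1+|p_d(X)-p_d(X')|}\to0\qquad\text{in probability.}
\end{equation}
By Lemma \ref{le:mix}(3) we get $\one_{K_d}(X)\one_{K_d}(X'')|\tau p_d(X)-\tau p_d(X'')|\to0$, in probability and by boundedness in $L^1$. As $p_d$ is centred on $K_d$, Jensen's inequality gives $\one_{K_d}\tau p_d\to0$ in $L^1(\mu)$. Together with \eqref{eq:tail} this shows that $\one_{K_d}(X')|\tau\varrho(p_d(X))|\to0$ in probability. By Lemma \ref{le:mix}(1) the factor $\one_{K_d}(X')$ can be removed. Since $(n_d)_d$ was arbitrary,
\[
\lim_n\sup_d\E|\tau_n\varrho(p_d(X))|=0,
\]
and the claim follows.

Along a further subsequence the laws converge to a probability $Q$ on the closed unit ball of $H$. It gives mass at least $1/2$ to $\{|\cdot|\le2/3\}$, so by \eqref{eq:scale} it is not a Dirac measure. Its support thus contains two points $o_1\ne o_2$ with $|o_1|<1$.

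\medskip
\emph{Step 2. The sequence $b_d(X)-b_d(X'')$ is bounded in probability.} Suppose not, and keep the notation of Step 1. Let $e$ be the unit vector in the direction of $\varrho^{-1}(o_2)-\varrho^{-1}(o_1)$ if $|o_2|<1$, and let $e:=o_2$ otherwise. Given $\delta>0$, choose $\epsilon>0$ so small that, whenever $|\varrho(p^j)-o_j|<2\epsilon$ for $j=1,2$, we have
\begin{equation}\label{eq:direction}
|p^2-p^1|\ge\epsilon\qquad\text{and}\qquad\Big|\frac{p^2-p^1}{|p^2-p^1|}-e\Big|\le\delta .
\end{equation}
For $j=1,2$ define $A_d^j:=\{|\varrho(p_d)-o_j|<\epsilon\}$, so that $\liminf_d\mu(A_d^j)>0$. Define also
\begin{align*}
\Sigma_d^j&:=\Big\{y\in\R^d:\ \Big|\varrho\Big(\frac{z-y-c_d}{\lambda_d}\Big)-o_j\Big|<2\epsilon\ \text{ for some }z\in\partial\psi_d(y)\Big\},\\
F_d^j(y)&:=1\wedge\dist(y^d,\Sigma_d^j).
\end{align*}
Take any admissible triple. By the Br\o ndsted--Rockafellar theorem \cite{BrRo65} there are $y\in\R^d$ and $z\in\partial\psi_d(y)$ with
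\[
|y-Y^d|\le\lambda_d^{-1/2},\qquad|z-X^d-b_d(X)-\Gamma^d|\le\lambda_d^{1/2}\Delta_d .
\]
Consequently
\[
\Big|\frac{z-y-c_d}{\lambda_d}-p_d(X)\Big|\le\lambda_d^{-1/2}\Delta_d+\lambda_d^{-3/2}+\lambda_d^{-1}|Y-X-\Gamma| .
\]
The right side tends to $0$ in probability, because $\E\Delta_d$ is bounded by Lemma \ref{le:approx}. So $F_d^j(Y)\one_{A_d^j}(X)\to0$ in probability. Lemma \ref{le:unif} now shows that $F_d^1$ and $F_d^2$ both tend to $0$ in $L^0(\nu)$.

Let $Y,\tilde Y$ be any random variables whose laws are absolutely continuous with respect to $\nu$, with $\tilde Y-Y\in H$ a.s. Almost surely along a subsequence, there are $y_d^j\in\Sigma_d^j$ with $|y_d^1-Y^d|\to0$ and $|y_d^2-\tilde Y^d|\to0$. Write the corresponding subgradients as $y_d^j+c_d+\lambda_dp_d^j$. The monotonicity of $\partial\psi_d$ gives
\[
|y_d^2-y_d^1|^2+\lambda_d\ip{y_d^2-y_d^1}{p_d^2-p_d^1}\ge0 .
\]
Dividing by $\lambda_d|p_d^2-p_d^1|$ and using \eqref{eq:direction}, we obtain $\ip{\tilde Y-Y}e\ge-\delta|\tilde Y-Y|$. Let $\delta\downarrow0$ and then exchange $Y$ and $\tilde Y$. This gives $\ip{\tilde Y-Y}e=0$ a.s.

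Let $\kappa_z$ be the law of $M_1$ given $Z=z$, and let $h$ be finitely supported. We apply the above to $Y\sim\kappa_Z$ and $\tilde Y\sim\kappa_{Z+h}$, drawn independently given $Z$. The case $h=0$ shows that $\ip e{M_1}$ is a function of $Z$. The general case shows that this function is a.s.\ invariant under the shift by $h$. It is therefore constant, which contradicts the non-degeneracy of $\nu$.

\medskip
\emph{Step 3. Almost surely, only $k=0$ satisfies the conditions of Lemma \ref{le:Phi}; in particular $\Phi$ is injective.} By Step 2 and Fubini's theorem we can normalise so that $b_d(X)$ is bounded in probability. Then so is $D_d$. By \eqref{eq:translate} and Lemma \ref{le:Phi},
\begin{equation}\label{eq:limtrans}
\sup_{|h|\le R}|\Phi(D_d+h)-\Phi'(h)|\to0\qquad\text{in probability, for each }R .
\end{equation}
Pass to a subsequence along which this holds a.s.\ for all $R$. By Fatou's lemma, $\liminf_d|D_d|<\infty$ a.s.\ along this subsequence. If $D$ is a weak limit point of it, then $\Phi'=\Phi(D+\cdot)$. So $\Phi$ and $\Phi'$ have the same range.

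As $\Phi$ and $\Phi'$ are conditionally independent copies given $Z_t$, the closure of this range is a measurable function $\mathcal R(Z_t)$. Shifting $W_t$ by $h\in H$ preserves null sets, turns $Z_t$ into $Z_t+h$, and turns $\Phi$ into $\Phi(\cdot+h)-h$. Hence
\[
\mathcal R(Z_t+h)=\mathcal R(Z_t)-h\qquad\text{a.s.}
\]
The space $N$ of all $k$ satisfying (ii) is the orthogonal complement of $\mathcal R(Z_t)-\mathcal R(Z_t)$. It is thus shift invariant, and deterministic by the zero--one law. For $k\in N$ the variable $\ip k{M_t}=\ip k{Z_t}+\ip k{\mathcal R(Z_t)}$ is a shift invariant function of $Z_t$, and so it is constant. By (iii), $\ip k{M_1}=\ip k{M_t}$ a.s. Since $\nu$ is non-degenerate, $N=\{0\}$.

\medskip
\emph{Step 4. After normalisation, $b_d$ converges in $L^0(\mu;H)$.} For $R,\delta>0$ we have
\[
\inf\{|\Phi(h)-\Phi(k)|:\ |h|,|k|<R,\ |h-k|>\delta\}>0\qquad\text{a.s.}
\]
Indeed, otherwise take minimising sequences $h_j\to h$ and $k_j\to k$ which converge weakly. Then $\Phi(h)=\Phi(k)$ and $h_j-k_j\to h-k$ in norm, which contradicts injectivity. With \eqref{eq:limtrans} and the boundedness of $D_d$, this shows that $D_d$ is Cauchy in probability.

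By Lemma \ref{le:mix}(4), $b_d-c_d\to b$ in $L^0(\mu;H)$ for some $c_d\in H$. As $\tau_db_d=0$ we have $\tau_dc_d\to0$, so we may take $c_d\in\R^d$. We normalise so that $c_d=0$, and put $B:=X+b(X)+W$. Notice that \eqref{eq:equiv} holds for this $B$.

\medskip
\emph{Step 5. The potentials converge, and $M$ is a Markovian Bass martingale.} Define
\[
\phi_d(x,z):=w_d(x+b_d(x)+z)+\ip{b_d(x)}z-a_d(x),
\]
where $a_d(x)$ is chosen so that $\phi_d(x,\cdot)$ is centred under $\gamma$. Since $\nabla_z\phi_d=U_d$, the Gaussian Poincar\'e inequality shows that $\phi_d$ converges in $L^2(\mu\otimes\gamma)$ to some $\phi$.

Let $h_d\to h$ in probability be $H$-valued functions of $(G_0,G)$. By the Cameron--Martin formula, the laws of $(X,W_1+h_d)$ are uniformly absolutely continuous with respect to $\mu\otimes\gamma$. Approximating $\phi$ by continuous functions we get, in probability,
\begin{equation}\label{eq:wlimit}
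w_d(X+b_d(X)+W_1+h_d)-a_d(X)\to\phi(X,W_1+h)-\ip{b(X)}{W_1+h}.
\end{equation}
The choice $h_d=-\beta_d$ shows that $w_d(Z)-a_d(X)$ converges. The same is true of $w_d(Z)-a_d(X')$, and so of $a_d(X)-a_d(X')$. By Lemma \ref{le:mix}(4) we can add constants to $v_d$ so that $a_d\to a$ in $L^0(\mu)$.

The choices $h_d=b(X)-b_d(X)$ and $h_d=0$ now show that $w_d(B_1)$ and $w_d(X+b_d(X)+W_1)$ converge in probability to the same limit. Denote it by $w(B_1)$, so that
\begin{equation}\label{eq:w}
w(B_1)=\phi(X,W_1)-\ip{b(X)}{W_1}+a(X).
\end{equation}
For the optimal triple $\E\Delta_d\to0$, by Lemma \ref{le:approx}. So \eqref{eq:gap} shows that $f_d\to f$ in $L^0(\nu)$, where
\begin{equation}\label{eq:f}
f(M_1)=-w(B_1)-\tfrac12|M_1-B_1|^2,\qquad M_1-B_1=U(X,W_1)-b(X)\in H .
\end{equation}

To choose versions, pass to a subsequence along which $f_d$ and $w_d$ converge a.e. Put $f:=\lim f_d$ where the limit exists and is finite, and $f:=\infty$ elsewhere. For $\Law(B_1)$ a.e.\ $z$, the sequence $w_d(z+h)$ has a finite limit for all finitely supported rational $h$. By convexity it then has one for all finitely supported $h$. Put $w:=\lim w_d$ on the set of such $z$, and $w:=\infty$ elsewhere. Then $w$ is $1$-convex, and Fenchel's inequality for $(\psi_d,v_d)$ gives \eqref{eq:conj}.

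By Fubini's theorem the partial derivatives of $w$ exist a.s.\ at $B_1$. By \eqref{eq:conj} and \eqref{eq:f}, the function $h\mapsto w(B_1+h)+\frac12|M_1-B_1-h|^2$ is minimal at $h=0$. Hence $M_1=T(B_1)$ with $T:=\mathrm{id}+\nabla w$, and $M$ is a Bass martingale. This proves (b).

Put $m(z):=\int T(z+z')\,\gamma_{1-t}(dz')$. Almost surely $m(B_t+h)=Z_t+\Phi(h)$ for all $h\in H$, so $m$ is injective on $B_t+H$. Two conditionally independent copies of $B_t$ given $M_t$ differ by an element of $H$ and have the same image under $m$. They are therefore equal, i.e.\ $B_t$ is a function of $M_t$. This holds for each $t\in(0,1)$, and for $t=0$ by construction. Thus $M$ inherits the Markov property from $B$.

\medskip
\emph{Step 6. Every dual optimising sequence converges.} Put $T_x(z):=x+z+U(x,z)$, and
\[
\delta_n(x):=\int\big(g_n\circ T_x+\tfrac12|U(x,\cdot)|^2\big)\,d\gamma-g_n^c(x)\ge0 .
\]
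Then $\int\delta_n\,d\mu=\cE/2-J(g_n)\to0$. Pass to a subsequence along which $\delta_n\to0$ a.e. Fix a typical $x$, and omit it from $U$ and $\phi$.

Let $\theta$ be a Borel function with $|\theta|\le1$, $\int\theta\,d\gamma=0$ and $\int\theta\,T_x\,d\gamma=0$, and let $\epsilon\in(0,1)$. By \eqref{eq:Tal} we can couple $\Gamma\sim\gamma$ with $\tilde\Gamma\sim(1+\epsilon\theta)\gamma$ so that $h:=\tilde\Gamma-\Gamma$ satisfies $\E|h|^2\le2\epsilon^2$. The vector $V:=T_x(\tilde\Gamma)-x-\Gamma=h+U(\tilde\Gamma)$ is centred, so
\[
g_n^c(x)\le\E\big[g_n(T_x(\tilde\Gamma))+\tfrac12|U(\tilde\Gamma)|^2+\ip h{U(\tilde\Gamma)}+\tfrac12|h|^2\big].
\]
Each $\phi_d$ is $1$-convex with gradient $U_d$. Letting $d\to\infty$ gives
\[
\ip h{U(\Gamma)}\le\phi(\tilde\Gamma)-\phi(\Gamma)+\tfrac12|h|^2\qquad\text{a.s.}
\]
Combining the last two inequalities, we find
\[
-\int\theta\,\big(g_n\circ T_x+\tfrac12|U|^2+\phi\big)\,d\gamma\le\frac{\delta_n(x)}\epsilon+2\epsilon+\sqrt2\,\|U(\tilde\Gamma)-U(\Gamma)\|_{L^2}.
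\]
The last norm tends to $0$ with $\epsilon$, uniformly in $\theta$. To see this, approximate $U$ in $L^2(\gamma;H)$ by Lipschitz cylindrical maps and use $\Law(\tilde\Gamma)\le2\gamma$.

By the Hahn--Banach theorem, the supremum over $\theta$ of the left side is the $L^1(\gamma)$-distance of $g_n\circ T_x+\frac12|U|^2+\phi$ from the affine functions of $T_x$. This distance thus tends to $0$. By \eqref{eq:w} and \eqref{eq:f},
\[
\tfrac12|U|^2+\phi=-f\circ T_x+\ip{b(x)}{T_x-x}-a(x)-\tfrac12|b(x)|^2 .
\]
So the distance of $(g_n-f)\circ T_x$ from the affine functions of $T_x$ tends to $0$ as well. As the argument applies to any subsequence, this holds in $L^0(\mu)$ for the whole sequence. Selecting among the affine functions with rational coefficients, we obtain Borel maps $\tilde a_n,k_n$ such that, in probability,
\[
(g_n-f)(M_1)-\tilde a_n(X)-\ip{k_n(X)}{M_1}\to0 .
\]
By \eqref{eq:equiv} we may replace $M_1=T(B_1)$ by $T(Z)$. With $\beta:=B_0-G\in H$ we have
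\[
T(Z_t+z)-Z_t=\xi+(z-\beta)+S(z-\beta)\qquad\text{for }\gamma_{1-t}\text{ a.e.\ }z,
\]
and the law of this map is non-degenerate by Step 3. Lemma \ref{le:affine} gives affine functions $\ell_n$ with $(g_n-\ell_n-f)(T(Z))\to0$ in probability. Since $\Law(T(Z))$ is equivalent to $\nu$, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm:second}}

\begin{proof}[Proof of item 1]
Let $G\sim\gamma_s$ and $Z=G+W_1$. It suffices to find a martingale transport from $\mu$ to $\nu$ whose density with respect to $\Law(G,Z)$ is bounded and bounded away from $0$. Indeed, it extends to an admissible triple by \eqref{eq:Tal}, and it charges every product of sets of positive measure by Lemma \ref{le:mix}(1).

Decrease $\epsilon$ and subtract a small multiple of $(\gamma_s,\gamma_{s+1})$ from $(\mu,\nu)$. We are left with the following task: the densities of $\mu$ and $\nu$ take values in $[\epsilon,C]$, \eqref{eq:spread} holds, and we need a martingale transport whose density is merely bounded.

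\medskip
\emph{Separation.} Suppose that there is none. The densities with values in $[0,n]$ form a weak$^*$ compact convex set. By separation there are bounded cylindrical functions $u_n,a_n$, and a bounded cylindrical map $k_n$ into some $\R^d$, such that
\[
R_n:=u_n(Z)-a_n(G)-\ip{k_n(G)}{W_1}
\]
satisfies the first inequality in
\begin{equation}\label{eq:sep}
n\,\E R_n^-<\int a_n\,d\mu-\int u_n\,d\nu\le2C\,\E|u_n(Z)|+C\,\E R_n^--\epsilon\,\E R_n^+ .
\end{equation}
The second follows from $a_n(G)=\E[u_n(Z)-R_n|G]$.

Subtracting an affine $\ell$ from $u_n$ and $a_n$, and $\nabla\ell$ from $k_n$, changes neither $R_n$ nor the middle term. So for $n>C$ the function $u_n$ is not affine, and after rescaling we may assume
\begin{equation}\label{eq:norm}
\E|u_n(Z)|=\inf_{\ell\text{ affine}}\E|(u_n-\ell)(Z)|=1 .
\end{equation}
Then $\E R_n^-\to0$ and $\E|R_n|$ is bounded. It follows that $a_n(G)$ and $|k_n(G)|$ are bounded in $L^1$.

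\medskip
\emph{Uniform integrability.} By Nelson's hypercontractivity \cite{Ne73}, for each $p>1$ there is $p'>p$ such that $\E[\cdot|Z]$ maps $L^p(\sigma(G))$ boundedly into $L^{p'}$. The same holds with $G$ and $Z$ exchanged. Write $\ip{k_n(G)}{W_1}=|k_n(G)|N_n$, with $N_n$ standard normal and independent of $G$. By H\"older's inequality,
\begin{align*}
\sqrt{u_n^-(Z)}&\le\E\big[|a_n(G)|^{1/2}\big|Z\big]+\E\big[|k_n(G)|^{3/4}\big|Z\big]^{2/3}\,\E\big[|N_n|^{3/2}\big|Z\big]^{1/3}+\E\big[\sqrt{R_n^-}\big|Z\big].
\end{align*}
Restricting to the event $\{N_n\ge0\}$ gives also
\[
\sqrt{a_n^+(G)}\le2\,\E\big[|u_n(Z)|^{1/2}\big|G\big]+2\,\E\big[\sqrt{R_n^-}\big|G\big].
\]
In both bounds the last term tends to $0$ in $L^2$, and the others are bounded in $L^{2+\delta}$ for some $\delta>0$. So $u_n^-(Z)$ and $a_n^+(G)$ are uniformly integrable.

Every bounded sequence in $L^1$ has a subsequence which becomes uniformly integrable when truncated at suitable levels tending to $\infty$. We can thus write
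\[
u_n=\bar u_n+\hat u_n,\qquad a_n=\bar a_n-\hat a_n,\qquad k_n=\bar k_n+\hat k_n,
\]
where the terms with a bar are uniformly integrable, those with a hat vanish outside sets of probability tending to $0$, and $\hat u_n,\hat a_n\ge0$. We may assume that $(\bar u_n,\bar a_n,\bar k_n)$ converges weakly in $L^1$ to some $(u,a,k)$. Define $\bar R_n$ from $(\bar u_n,\bar a_n,\bar k_n)$ as $R_n$ was defined. Its negative part tends to $0$ in $L^1$, so
\[
u(Z)\ge a(G)+\ip{k(G)}{W_1}\qquad\text{a.s.}
\]

\medskip
\emph{Use of \eqref{eq:spread}.} Condition on $(G^m,W_1^m)$, and let $u^{(m)},a^{(m)},k^{(m)}$ be the conditional expectations of $u,a,k^m$ given the first $m$ coordinates. We get
\[
u^{(m)}(y)\ge a^{(m)}(x)+\ip{k^{(m)}(x)}{y-x}\qquad\text{for a.e.\ }(x,y)\in\R^{2m}.
\]
Take the supremum of the right side over those $x$ for which this holds for a.e.\ $y$. It is also the supremum of a countable subfamily. We obtain a convex $\chi$ with $a^{(m)}\le\chi\le u^{(m)}$ a.e.

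The measures $\mu-\epsilon\gamma_s$ and $\nu-\epsilon\gamma_{s+1}$ are positive, so \eqref{eq:spread} and monotone convergence give
\[
\int u^{(m)}d(\nu-\epsilon\gamma_{s+1})\ge\int a^{(m)}d(\mu-\epsilon\gamma_s).
\]
Letting $m\to\infty$ yields $\int u\,d\nu-\int a\,d\mu\ge\epsilon\lim_n\E\bar R_n\ge0$. On the other hand $\int u_n\,d\nu-\int a_n\,d\mu<0$ by \eqref{eq:sep}. Therefore
\[
\limsup_n\big(\E\bar R_n+\E\hat u_n(Z)+\E\hat a_n(G)\big)\le0 .
\]
The sum in brackets is $\E R_n$. So $R_n\to0$ in $L^1$, and $u_n(Z)$ is uniformly integrable.

By Lemma \ref{le:affine}, with $X=G$ and $T=\mathrm{id}$, there are affine $\ell_n$ with $(u_n-\ell_n)(Z)\to0$ in probability. The Gaussian variables $\ell_n(Z)$ are bounded in probability, hence in $L^2$. So the convergence holds in $L^1$, which contradicts \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of item 2]
As $(s_i)_i$ is unbounded, there is $k\in H$ with $k_1=0$, $|k|<1$ and $\sum_ik_i^2s_i=\infty$. Let $e_1$ be the first basis vector, and put
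\[
Kh:=\ip khe_1+h_1k,\qquad M_t:=X+(\mathrm{Id}+K)W_t,\qquad\nu:=\Law(M_1).
\]
The operator $K$ is symmetric, of rank two and of norm $|k|<1$. Hence the law of $(X,M_1)$ is equivalent to that of $(X,Z)$, where $Z:=X+W_1$. In particular $\nu$ is non-degenerate.

Let $\mu(A)\nu(C)>0$. By martingale convergence, for large $m$ each of $\P(X\in A|X^m)$ and $\P(Z\in C|Z^m)$ exceeds $1/2$ with positive probability. The law of $(X^m,Z^m)$ is equivalent to the product of its marginals, so with positive probability both do. The pairs $(X_i,Z_i)$ are independent, so these are also the conditional probabilities given $(X^m,Z^m)$. Thus $\P(X\in A,Z\in C)>0$, and $(\mu,\nu)$ is irreducible.

For every admissible triple, the covariance of $Y^d-X^d$ is the $d\times d$ corner $C_d$ of $(\mathrm{Id}+K)^2$. Its energy is therefore at least $|C_d^{1/2}-\mathrm{Id}|_{\mathrm{HS}}^2$ \cite{Ge90}, which tends to $|K|_{\mathrm{HS}}^2$. So $M$ solves \eqref{eq:MBB}, and it is the only solution by Lemma \ref{le:approx}.

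Suppose that $M$ is a Bass martingale, and let $u:=\partial_1w$. Then
\[
u(B_0+W_1)=(X-B_0)_1+\ip k{W_1},
\]
where $X$ is a function of $B_0$. So $u(B_1+h)=u(B_1)+\ip kh$ a.s.\ for each finitely supported $h$. Since $B_0-X\in H$, the same holds with $Z$ in place of $B_1$. It follows that $u(Z)-\ip k{Z^m}$ is independent of $Z^m$. For $r\ne0$ we get
\[
|\E e^{iru(Z)}|\le\exp\Big(-\frac{r^2}2\sum_{j\le m}k_j^2(s_j+1)\Big)\to0\qquad\text{as }m\to\infty .
\]
This contradicts the continuity of characteristic functions at $0$.
\end{proof}

\section{Proofs of lemmas}\label{se:lemmas}

\begin{proof}[Proof of Lemma \ref{le:approx}]
Let $\pi$ be the law of $(X^d,Y^d)$. By \eqref{eq:fd1},
\[
\E[\Delta_d|X^d]=\int\psi_d\,d\pi_{X^d}-\varphi^{\psi_d}(X^d)-\E[\ip{Y^d}{\Gamma^d}|X^d].
\]
So \eqref{eq:fd2} gives
\[
2\E\Delta_d\le2P_d-2\E\ip{Y^d}{\Gamma^d}=\E|Y^d-X^d-\Gamma^d|^2-\cE_d .
\]
This proves the first claim, and shows that no admissible triple has energy below $\cE_d$.

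Put $Y_{(d)}:=X+\Gamma+U_d(X,\Gamma)$. Its first $d$ coordinates have law $\nu^d$, and $\E[Y_{(d)}|X]=X$. The laws of $(X,\Gamma,Y_{(d)})$ are therefore tight, with uniformly integrable coordinates. The limit along any convergent subsequence is an admissible triple, whose energy is at most $\liminf\cE_d$ along that subsequence. So $\cE_d$ converges to the minimal energy of admissible triples, and the minimum is attained.

Take any minimising triple, and put $V:=Y-X-\Gamma$. Then $\E\Delta_d\to0$. For $h\in\R^m$ and $d\ge m$, the convexity of $v_d$ and Fenchel's inequality give
\[
\ip{U_d(X,\Gamma+h)+h-V}h\ge-\Delta_d .
\]
Let $U$ be a weak limit point of $(U_d)_d$ in $L^2(\mu\otimes\gamma;H)$. The Cameron--Martin density is square integrable, so we can pass to the limit and obtain $\ip{U(X,\Gamma+h)+h-V}h\ge0$ a.s. Let $h$ tend to $0$ from both sides along each coordinate axis. Translations are continuous in $L^0$, so $V=U(X,\Gamma)$.

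Hence the minimising triple is unique in law, and $U$ is the only weak limit point. As $\|U_d\|^2=\cE_d\to\|U\|^2$, the convergence is strong. Finally $Y$ is a function of $(X,\Gamma)$, so this triple comes from a martingale. The minimal energy is thus $\cE$, and every solution of \eqref{eq:MBB} has the stated form.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:mix}]
(1) The pairs $(G_i,Z_i)$ are independent and Gaussian, and so are the pairs $(G_i,G_i')$. All their correlations are at most $\rho:=\sup_i\sqrt{s_i/(s_i+t)}<1$. For such sequences $(\eta,\eta')$, Borell's inequality \cite{Bo82} states that
\[
\E[u(\eta)u'(\eta')]\ge\|u\|_{1-\rho}\|u'\|_{1-\rho}\qquad\text{for }u,u'\ge0;
\]
see \cite{MORSS06} for this two-function form. Apply it to indicators, with $q:=1/(1-\rho)$.

(2) Let $\mathcal G_m$ be generated by $G_0,\dots,G_m$ and $Z^m$. Put
\[
\alpha_{n,m}:=\P(X\in A_n|G_0,\dots,G_m),\qquad\alpha'_{n,m}:=\P(Z\in C_n|Z^m).
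\]
Borell's inequality in the remaining coordinates gives
\[
\P(X\in A_n,Z\in C_n|\mathcal G_m)\ge(\alpha_{n,m}\alpha'_{n,m})^q .
\]
The joint law of $(G_0,\dots,G_m)$ and $Z^m$ is absolutely continuous with respect to the product of its marginals. So, as $n\to\infty$, the product $\alpha_{n,m}\alpha'_{n,m}$ converges weakly to $\E[\alpha|\mathcal G_m]\,\E[\alpha'|\mathcal G_m]$. By convexity of $r\mapsto r^q$, every weak limit point $\kappa$ of $\one_{A_n}(X)\one_{C_n}(Z)$ satisfies
\[
\E[\kappa|\mathcal G_m]\ge(\E[\alpha|\mathcal G_m]\,\E[\alpha'|\mathcal G_m])^q .
\]
Letting $m\to\infty$ gives $\kappa\ge(\alpha\alpha')^q$.

(3) Take $\omega\sim\gamma$ and $\vartheta$ uniform on $[0,2\pi]$, independent of each other and of all else. Consider the random set
\[
O_n:=\{x:\cos(\ip\omega{u_n(x)}+\vartheta)>0\}.
\]
The probability that $x\in O_n$ and $x'\notin O_n$ is $\Lambda(|u_n(x)-u_n(x')|)$, where
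\[
\Lambda(r):=\frac1{2\pi}\E\dist(r\omega_1,2\pi\mathbb Z).
\]
The function $\Lambda$ is continuous, vanishes only at $0$, and tends to $1/4$ at $\infty$. Apply (1) to the sets $K_n\cap O_n$ and $K_n\setminus O_n$, and average over $(\omega,\vartheta)$. Jensen's inequality yields
\begin{multline*}
\E\big[\one_{K_n}(X)\one_{K_n}(X')\Lambda(|u_n(X)-u_n(X')|)\big]\\
\ge\E\big[\one_{K_n}(X)\one_{K_n}(X'')\Lambda(|u_n(X)-u_n(X'')|)\big]^q,
\end{multline*}
and the claim follows.

(4) If $u_n(X)-u_n(X')\to0$, use (3) and Fubini's theorem, and take $c_n=u_n(x_n)$ for suitable points $x_n$. In general, apply (3) to the differences $u_n-u_m$. It shows that $u_n(X)-u_n(X'')$ converges in probability. Passing to an a.s.\ convergent subsequence, we see that the limit has the form $u(X)-u(X'')$. Now apply Fubini's theorem to $u_n-u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:unif}]
Otherwise there are $\delta>0$ and a subsequence along which $\nu(F_n>3\delta)\ge\delta$. We may assume that $\one_{A_n}\to\alpha$ weakly in $L^2(\mu)$, and that $\one_{\{F_n>3\delta\}}\to\tilde\alpha$ weakly in $L^2(\nu)$. Neither limit is zero. By irreducibility, some admissible triple has $\alpha(X)\tilde\alpha(Y)>0$ with positive probability.

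Since $Y-Z$ takes values in the separable space $H$, there is $h\in H$ such that this happens with positive probability on the event $E:=\{|Y-Z-h|<\delta\}$. Put $C_n:=\{z:F_n(z+h)>2\delta\}$. On $E$ we have
\[
F_n(Y)>3\delta\ \Longrightarrow\ Z\in C_n\ \Longrightarrow\ F_n(Y)>\delta .
\]
Along a further subsequence $\one_{C_n}(Z)$ has a weak limit $\alpha'$. The first implication gives $\alpha'\ge\tilde\alpha(Y)$ on $E$. The second implication and Lemma \ref{le:mix}(2) give
\[
\liminf_n\P(X\in A_n,\,F_n(Y)>\delta)\ge\E[\one_E(\alpha(X)\alpha')^q]>0,
\]
which contradicts the assumption.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:Phi}]
The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
\sup_{|h|\le R}|\Phi_d(h)-\Phi(h)|\le e^{R^2/2(1-t)}\,\|S_d-S\|_{L^2(\gamma_{1-t};H)}.
\]
The right side tends to $0$ in $L^2(\P)$ by Lemma \ref{le:approx}. Fix a subsequence along which it does so a.s., and a point of the probability space where this holds. Each $\Phi_d-\mathrm{id}$ is a continuous function of finitely many coordinates. The uniform limit $\Phi-\mathrm{id}$ is therefore weak-to-norm continuous on balls.

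The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) are clear. Assume (i), and put $\Psi(z):=z+S(z)$ and $u:=\ip k\Psi$. The maps $\mathrm{id}+S_d$ are cyclically monotone along $H$, and converge to $\Psi$ in measure after any shift in $H$. So $\Psi$ satisfies a.e.\ the inequality of cyclical monotonicity, for any fixed finite family of shifts in $H$.

In particular $u(\cdot+k)\ge u$ a.e. By (i), the difference $u(\cdot+k)-u$ has integral $0$ under a measure equivalent to $\gamma_{1-t}$. Hence $u(\cdot+k)=u$ a.e. Now take $h\in H$ and $j\in\mathbb Z$. The cycle $z+h,\ z+jk,\ z$ gives, for a.e.\ $z$,
\[
j\,\big(u(z+h)-u(z)\big)\le\ip h{\Psi(z+h)-\Psi(z)} .
\]
As $j$ is arbitrary, $u(\cdot+h)=u$ a.e. The zero--one law yields (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:affine}]
We first prove the following claim. Let $\Psi(\zeta)$ have a non-degenerate law, with $\Psi(\zeta)-\zeta\in H$ a.s. If $l_n\in H$ and $\alpha_n\in\R$ are deterministic and $\alpha_n+\ip{l_n}{\Psi(\zeta)}\to0$ in probability, then $l_n\to0$.

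Otherwise we may pass to a subsequence, divide by $|l_n|$, and assume that $|l_n|=1$ and $l_n\to l$ weakly. Then
\[
\ip{l_n}{\Psi(\zeta)}-\ip l{\Psi(\zeta)}-\ip{l_n-l}\zeta\to0\qquad\text{a.s.}
\]
The Gaussian variable $\ip{l_n-l}\zeta$ is asymptotically independent of $\zeta$, and its variance tends to $(1-t)(1-|l|^2)$. Taking absolute values of characteristic functions, we get for all $r\in\R$
\[
\big|\E e^{ir\ip l{\Psi(\zeta)}}\big|\,e^{-r^2(1-t)(1-|l|^2)/2}=1 .
\]
So $|l|=1$ and $\ip l{\Psi(\zeta)}$ is constant. This contradiction proves the claim.

The assumption of the lemma also holds with $X'$ in place of $X$, for the same $Z$. Subtracting gives
\[
a_n(X)-a_n(X')+\ip{k_n(X)-k_n(X')}{T(Z_t+\zeta)}\to0\qquad\text{in probability.}
\]
Condition on $(X,X',Z_t)$, and apply the claim along subsequences. This shows that $k_n(X)-k_n(X')\to0$ in probability. By Lemma \ref{le:mix}(4), $k_n(X)-c_n\to0$ for some $c_n\in H$, which we may take finitely supported.

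Now $T(Z)-X-W_1\in H$, and $W_1$ is independent of $X$. Hence $\ip{k_n(X)-c_n}{T(Z)-X}\to0$ in probability. With $\hat a_n(x):=a_n(x)+\ip{k_n(x)-c_n}x$ we obtain
\[
r_n(T(Z))-\ip{c_n}{T(Z)}-\hat a_n(X)\to0\qquad\text{in probability.}
\]
Subtracting the same statement for $X'$ and using Lemma \ref{le:mix}(4) again, we find constants $c_n'$ with $\hat a_n(X)-c_n'\to0$ in probability. The functions $\ell_n:=c_n'+\ip{c_n}\cdot$ are as required.
\end{proof}

\end{document}
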